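# On the Fisher Information Lost by Sketching in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge leverage score sketching allows Gaussian Process Regression (GPR) to be trained from $m$ columns of an $n\times n$ kernel matrix. Existing guarantees bound the resulting error in the marginal likelihood. We ask how much *information about the hyperparameters* is lost, and show that the worst-case loss is $d_{\rm eff}^2/m$ up to a logarithm, where $d_{\rm eff}$ is the effective dimension. Minimizing the sketched likelihood does not achieve this, because its gradient is biased. We remove the bias with a second sketch, at the same order of cost. For a regular model with Fisher information of order $J$, the resulting estimate comes within $\widetilde O(d_{\rm eff}^2/(mJ))$ of the optimal *exact* log marginal likelihood. Under polynomial spectral decay, $\widetilde O(d_{\rm eff})$ columns therefore estimate the signal and noise variances as efficiently as exact maximum likelihood. A matching lower bound holds for every algorithm that reads kernel entries, even adaptively and after seeing all responses.

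## 1 Introduction

GPR learns its hyperparameters from the same probabilistic model that supplies its predictions (Rasmussen & Williams, 2006). A scalable approximation should therefore be judged partly by the hyperparameters it learns.

**Gaussian Process Regression.** Fix inputs $x_1,\dots,x_n$ with kernel matrix $K_\theta$. Let $v$ be the noise variance and write $\vartheta=(\theta,v)$. The responses follow

$$y\sim\mathcal N(0,\Sigma_\vartheta),\qquad \Sigma_\vartheta=K_\theta+vI .$$

**Learning via Marginal Likelihood.** The exact estimate $\hat\vartheta$ minimizes the negative log marginal likelihood (NLML),

$$\mathcal L(\vartheta)=\tfrac12y^\top\Sigma_\vartheta^{-1}y+\tfrac12\log\det\Sigma_\vartheta+\tfrac n2\log2\pi .$$

Its precision is governed by the Fisher information $\mathcal I=\operatorname{Cov}(\nabla\mathcal L(\vartheta_0))$ at the true value $\vartheta_0$.

**Computational Challenges.** Evaluating $\mathcal L$ requires all $n^2$ kernel entries. Malaviya et al. replace $K_\theta$ by a ridge leverage score sketch with regularization $\gamma$ and bound the change in $\mathcal L$. Their bound is at least of order $\gamma n$, so it certifies the learned hyperparameters only for very accurate sketches. It leaves open whether a small sketch lacks the necessary information, or whether the sketched likelihood merely fails to use it. We answer this question.

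## 2 Nyström Sketching for Hyperparameter Learning

**Sketched likelihood.** For a sampling matrix $S\in\mathbb R^{n\times m}$ and $\gamma>0$, put

$$L_\theta=K_\theta S(S^\top K_\theta S+\gamma I)^{-1}S^\top K_\theta,\qquad E_\theta=K_\theta-L_\theta,\qquad A_\vartheta=L_\theta+vI .$$

Let $\mathcal L_S$ be the NLML with $A_\vartheta$ in place of $\Sigma_\vartheta$, and let $\hat\vartheta_S$ minimize it. We drop parameter subscripts when they are clear.

**Lemma 1** (Bias of the Sketched Gradient). *Let $B_j=A^{-1}(\partial_jA)A^{-1}$ and $b_j=\frac12\operatorname{Tr}(B_jE)$. Then*

$$\partial_j\mathcal L_S+b_j=\tfrac12\operatorname{Tr}\big[B_j(\Sigma_\vartheta-yy^\top)\big].$$

*In particular, $\mathbb E_y\nabla\mathcal L_S(\vartheta_0)=-b(\vartheta_0)$.*

*Proof.* Differentiation gives $\partial_j\mathcal L_S=\frac12\operatorname{Tr}[B_j(A-yy^\top)]$, and $A+E=\Sigma_\vartheta$. □

The bias involves all of $E$, but it does not involve $y$, and a few more columns suffice to estimate it.

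**Our Contributions.** Write $d=d_{\rm eff}$.

1. We give an unbiased sketched gradient whose mean squared distance from the exact gradient is $\widetilde O(d^2/m)$. This also bounds the information lost (Theorem 2).
2. When the information has order $J$, we match exact maximum likelihood with $\widetilde O(d^2/J)$ columns (Theorem 3). The uncorrected method can need $\Omega(d^2/\sqrt J)$ (Proposition 4).
3. We prove that any algorithm reading $nm$ entries can lose information $\Omega(d^2/m)$. With $o(nd^2/J)$ entries, it cannot even attain the rate of exact maximum likelihood (Theorem 5).

**Scope of the results.** The GPR model is assumed to be correctly specified, with a fixed number of hyperparameters. The lower bound is a worst-case statement for kernel matrices accessed through their entries.

## 3 Related Work

*Ridge leverage scores* were introduced for Nyström regression by El Alaoui & Mahoney (2015). Musco & Musco (2017) approximate them within a constant factor, with high probability, from $\widetilde O(nd)$ kernel evaluations. Guarantees for approximate GPR likelihoods include the spectral bounds of Malaviya et al. and Shustin & Avron (2022), and the trace bounds of Burt et al. (2020). These make the likelihood itself accurate, which our method does not require. Nieman & Szabó (2025) prove contraction rates for the regression function under variational hyperparameter selection. Bias in low-rank estimates is well documented (Bauer et al., 2016; Banerjee, 2017). Tang et al. (2021) study the exact estimator for noisy Matérn models.

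*Unbiased estimating equations* are the closest precedent for our algorithm. Stein et al. (2013) randomize the trace in the score and bound the loss of efficiency. Sun & Stein (2016) combine approximate inverses with unbiased centering, which is the idea behind Lemma 1. Estimating a residual trace after a low-rank approximation appears in Meyer et al. (2021) and Wenger et al. (2022). For a general kernel, these methods use the full matrix. We show that sampled columns suffice and determine how many are needed.

*Query lower bounds* for kernel ridge regression are due to Cesa-Bianchi et al. (2015) and Fernández et al. (2019), whose hidden-cluster construction we adapt. We also use the conditional independence argument familiar from estimation under communication constraints (Barnes et al., 2020). To our knowledge, the trade-off between kernel evaluations and Fisher information has not been determined before.

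## 4 Algorithms

Fix a known reference kernel matrix $K$, such as the one at the initial hyperparameters. Choose units so that the reference noise variance is $1$. Define

$$P=K(K+I)^{-1},\qquad \ell_i=P_{ii},\qquad d=\operatorname{Tr}P .$$

Let $p_i\ge\beta\ell_i/d$ be positive probabilities, with $\beta\in(0,1]$. A *sketch* has $m$ independent columns, each equal to $e_i/\sqrt{mp_i}$ with probability $p_i$.

---

**Algorithm 1** Hyperparameter Learning with a Corrected Sketch

**Input:** responses $y$, probabilities $p_i$, sketch size $m$, regularization $\gamma$

1. Draw independent sketches $S$ and $S'$, and keep them fixed.
2. Set $\vartheta^{(0)}=\hat\vartheta_S$ and $\widehat H=\nabla^2\mathcal L_S(\hat\vartheta_S)$.
3. Define $\hat b_j(\vartheta)=\frac12\operatorname{Tr}(S'^\top B_jE\,S')$ and $g=\nabla\mathcal L_S+\hat b$.
4. Repeat $\lceil\log m\rceil$ times: $\ \vartheta^{(t+1)}=\vartheta^{(t)}-\widehat H^{-1}g(\vartheta^{(t)})$.
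5. **Return** the last iterate $\tilde\vartheta$.

---

Step 2 is ordinary sketched training. By the Woodbury identity, each evaluation of $g$ takes $O(nm^2)$ operations. The algorithm uses only $2m$ fixed columns of $K_\theta$ and their derivatives.

## 5 Theoretical Guarantees

We state the common assumptions first. Proofs are in the appendix.

**Setup.** Fix $\kappa\ge2$. The parameter set is $\Theta\times\mathcal V$, where $\Theta$ is a compact subset of the ball of radius $\kappa$ in $\mathbb R^s$ and $\mathcal V\subset[2/\kappa,\kappa]$ is a compact interval. The responses have covariance $\Sigma_0=\Sigma_{\vartheta_0}$ and are independent of both sketches. Assume $d\ge1$, fix $\delta\in(0,1/4)$, and set

$$\eta=\frac{16d\log(n/\delta)}{\beta m},\qquad \Delta=\eta d=\frac{16d^2\log(n/\delta)}{\beta m}.$$

Throughout, $m\ge64\kappa^4(d/\beta)\log(n/\delta)$ and $0<\gamma\le\eta$. Constants $c,C>0$ depend only on $s$ and $\kappa$, while $c_\delta,C_\delta$ may also depend on $\delta$.

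**Assumption 1** (Regular Family). *For complex $\theta$ within distance $1/\kappa$ of $\Theta$, we have $K_\theta=K^{1/2}H_\theta K^{1/2}$. Here $H_\theta$ is holomorphic, symmetric, real for real $\theta$, and satisfies $\operatorname{Re}H_\theta\succeq I/\kappa$ and $\|H_\theta\|\le\kappa$.*

This holds for the signal variance of any kernel. It also holds for Matérn lengthscales on any inputs (Section 6). We measure distance from the truth by

$$r(\vartheta)=\|W(\Sigma_\vartheta-\Sigma_0)W\|_F,\qquad W=(K+I)^{-1/2}.$$

### 5.1 Gradient Estimation using Sketching

**Theorem 2** (Gradient Approximation). *Under Assumption 1, with probability at least $1-\delta$ over $S$, every true value $\vartheta_0\in\Theta\times\mathcal V$ satisfies*

$$\mathbb E\,g(\vartheta_0)=0,\qquad \mathbb E\|g(\vartheta_0)-\nabla\mathcal L(\vartheta_0)\|^2\le C\Delta,$$

*where expectations are over $y$ and $S'$.*

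The information in an unbiased estimating function is its Godambe information $\mathcal G=\Gamma^\top\operatorname{Cov}(g)^\dagger\Gamma$, where $\Gamma=\mathbb E[g\,\nabla\mathcal L^\top]$ at $\vartheta_0$.

**Corollary 1** (Information Retained). *On the event of Theorem 2, $\ \mathcal I-C\Delta I\preceq\mathcal G\preceq\mathcal I$.*

**Corollary 2** (Uniform Gradient Approximation). *Under Assumption 1, with probability at least $1-2\delta$, all $\vartheta\in\Theta\times\mathcal V$ satisfy*

$$\|g(\vartheta)-\nabla\mathcal L(\vartheta)\|\le C_\delta\sqrt\Delta\,\big(1+r(\vartheta)\big).$$

### 5.2 Hyperparameter Estimation using Sketching

To compare estimators, we need the exact model to be identifiable. The next condition says that the information about $\theta$ has order $J$.

**Assumption 2** (Identifiability). *The real ball of radius $1/\kappa$ about $\vartheta_0$ lies in $\Theta\times\mathcal V$. For some $J\in[1,d]$,*

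$$J\|\theta-\theta_0\|^2+n(v-v_0)^2\le\kappa\,r(\vartheta)^2\quad\text{on }\Theta\times\mathcal V,$$

*and $r(\theta,v_0)^2\le\kappa J$ for all complex $\theta$ in Assumption 1.*

**Theorem 3** (Equivalence with Exact Maximum Likelihood). *Under Assumptions 1 and 2, suppose $1+\Delta\le c_\delta J$. With probability at least $1-2\delta$,*

$$J\|\tilde\theta-\hat\theta\|^2+n(\tilde v-\hat v)^2\le C_\delta\frac{\Delta}{J},\qquad \mathcal L(\tilde\vartheta)-\min_{\Theta\times\mathcal V}\mathcal L\le C_\delta\frac{\Delta}{J}.$$

*If $J\to\infty$ and $\Delta/J\to0$ with $s,\kappa$ fixed, then $\mathcal I^{1/2}(\tilde\vartheta-\vartheta_0)$ converges in distribution to $\mathcal N(0,I)$.*

For the two variance parameters, the assumptions reduce to a condition on the spectrum.

**Corollary 3** (Signal and Noise Variance for an Arbitrary Kernel). *Let $\Sigma_\vartheta=aK+vI$, where $(a,v)$ ranges over a fixed compact rectangle in $(0,\infty)^2$ and the truth is a fixed interior point. Put $J=\operatorname{Tr}P^2$. If $J\ge1$ and $d^2/J\le n/8$, both assumptions hold with $\kappa$ independent of $K$ and $n$. Hence, for constant $\beta$ and $J\to\infty$, Algorithm 1 is asymptotically efficient whenever*

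$$m\gg\frac{(\operatorname{Tr}P)^2}{\operatorname{Tr}P^2}\,\log n .$$

The correction is necessary, however small $\gamma$ is.

**Proposition 4** (The Uncorrected Estimate). *Let $n=kb$ and $\lambda\in(0,1]$. Let $K$ have $k$ diagonal blocks $\frac\lambda b(\mathbf 1\mathbf 1^\top+I_b)$, so that $d\asymp k\lambda$ and $J\asymp k\lambda^2$. In Corollary 3, take $(a_0,v_0)=(1,1)$. If $1+\Delta\le c_\delta J$ and $m\le\min\{n/4,\,c_\delta d^2/\sqrt J\}$, then with probability at least $1-2\delta$,*

$$\mathcal L(\hat\vartheta_S)-\min\mathcal L\ge c\,\frac{d^4}{m^2J}.$$

**Discussion.** Take $\lambda=1$ and $d\log n\ll m\ll d^{3/2}\le n$. The excess exact NLML then diverges after Step 2 of Algorithm 1, and tends to zero after Step 4.

### 5.3 Lower Bound for Arbitrary Kernel Queries

Consider a randomized algorithm that sees $y$ and adaptively reads at most $q$ entries of $K$. Its *transcript* $\mathcal T$ consists of $y$, its random seed, and the answers. Constants in this subsection are absolute.

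**Theorem 5** (Information in $q$ Kernel Evaluations). *Let $1\le d\le k\le cn/\log^2n$, with $k$ an integer. There is a random kernel matrix $K$ with the following properties in the model $y\sim\mathcal N(0,aK+I)$, $a\in[1,2]$.*

1. *With probability at least $1-n^{-2}$, its effective dimension lies in $[d/3,d]$, and both $\operatorname{Tr}P^2$ and the exact Fisher information about $a$ have order $J:=d^2/k$.*
2. *For every algorithm and every $a$, the Fisher information of the transcript satisfies*

$$\mathcal I_{\mathcal T}(a)\le CJ\left(\sqrt{\frac q{nk}}+\frac kn\right).$$

**Corollary 4** (Optimality).

*(i) Let $1\le d\le m\le cn/\log^2n$. For every algorithm reading $nm$ entries and returning a number $g$, there is a $K$ of effective dimension at most $d$ with $\mathbb E(g-\partial_a\mathcal L)^2\ge cd^2/m$ at $a=1$.*

*(ii) In Theorem 5, suppose $J\to\infty$ and $q=o(nd^2/J)$. For every estimator $\hat a$ and every fixed $M>0$,*

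$$\sup_{a\in[1,2]}\Pr\nolimits_a\big(|\hat a-a|>M/\sqrt J\big)\ge\tfrac12-o(1).$$

Together with Corollary 3, this shows that efficient learning of the signal variance takes $\widetilde\Theta(nd^2/J)$ kernel evaluations in the worst case, throughout this range.

## 6 Examples

Our results are theoretical, and we report no experiments. We instead specialize the guarantees to common models.

**Matérn kernels.** In dimension $D$, the spectral density is proportional to

$$a\prod_j l_j\,\Big(2\nu+\sum_jl_j^2\omega_j^2\Big)^{-\nu-D/2}.$$

Let $\theta=(\log a,\log l_1,\dots,\log l_D)$ range over a fixed box. For sufficiently small imaginary parts, the ratio of this density to a reference density has argument in $[-\pi/4,\pi/4]$. Its modulus is bounded above and below uniformly in $\omega$. On the range of $K$, the matrix $H_\theta$ is a compression of multiplication by this ratio, and we extend it by the identity on the null space. Assumption 1 therefore holds for all inputs, with $\kappa$ independent of $n$.

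**RBF kernels.** Move $I/n$ from the noise into the kernel, which raises $d$ by at most $1$. Write $l^2=l_0^2(1+z)$ with $|z|\le c/(D+\log n)$. The density ratio is within $1/4$ of $1$ when $l_0^2\|\omega\|^2\le C(D+\log n)$. The other frequencies have mass $O(n^{-3})$, so for large $n$ their contribution is absorbed by $I/n$. Assumption 1 holds on this lengthscale window after rescaling $z$. The rescaling costs a factor $(D+\log n)^2$ in Theorem 2.

**Polynomial spectrum.** Suppose $\lambda_j(K)\asymp nj^{-\rho}$ with $\rho>1$. Then $d\asymp\operatorname{Tr}P^2\asymp n^{1/\rho}$. The table shows the sketch size each approach needs to certify $o(1)$ excess exact NLML for the two variance parameters.

| Guarantee | Quantity that must vanish | Sketch size |
|---|---|---|
| Spectral bound (Malaviya et al.) | $n\lVert E\rVert\ge n\lambda_{m+1}$ | $m\gg n^{2/\rho}$ |
| Trace bound (Burt et al., 2020) | $\operatorname{Tr}E\ge\sum_{j>m}\lambda_j$ | $m\gg n^{1/(\rho-1)}$ |
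| Corollary 3 | $\Delta/J$ | $m\gg n^{1/\rho}\log n$ |

For $\rho\le2$, the first two give no sublinear sketch size. The third is sublinear for every $\rho>1$.

## 7 Conclusion

A ridge leverage score sketch with $m$ columns retains all but $\widetilde O(d_{\rm eff}^2/m)$ of the Fisher information about the hyperparameters. In the worst case, no other use of $nm$ kernel evaluations improves on this by more than a logarithm. The sketched likelihood alone can waste much of this information, and a second sketch recovers it.

## A Common Theoretical Setup

Let $\Omega_j$ be the open complex neighbourhood of $\Theta\times\mathcal V$ of radius $2^{-j}/\kappa$. The symbol $\mathsf O$ denotes a matrix of operator norm at most $C$, possibly different at each occurrence. We use three standard facts.

**(F1)** If the Hermitian part of $X$ is at least $cN$, with $N\succ0$, then $X^{-1}=N^{-1/2}X'N^{-1/2}$ with $\|X'\|\le1/c$.

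**(F2)** For complex symmetric $X$,

$$\mathbb E\big|\operatorname{Tr}X(yy^\top-\Sigma_0)\big|^2=2\|\Sigma_0^{1/2}X\Sigma_0^{1/2}\|_F^2\le C\|W^{-1}XW^{-1}\|_F^2 .$$

**(F3)** Let $f$ be a random holomorphic function on a bounded open set, with $\mathbb E|f(z)|^2\le u$ everywhere. On points at a fixed distance from the boundary, $\mathbb E\sup|\partial^\alpha f|^2\le Cu$ for $|\alpha|\le3$. Indeed, Cauchy's estimate and the mean value property bound this supremum by $C\int|f|^2$.

**Lemma 6** (Residual Bounds). *There is an event $\mathcal E$, depending only on $S$ and of probability at least $1-\delta$, on which the following hold throughout $\Omega_0$:*

$$\|E\|\le C\eta,\qquad\|Ee_i\|^2\le C\eta\ell_i,\qquad|E_{ii}|\le C\ell_i,\qquad\|E\|_F^2\le C\Delta, \tag{1}$$

$$(\Sigma_\vartheta-tE)^{-1}=W\mathsf OW\qquad(0\le t\le1). \tag{2}$$

*Moreover, $E$ and $L$ have the form $K^{1/2}\mathsf OK^{1/2}$. So do their first derivatives on $\Omega_1$.*

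*Proof.* Put $R=K^{1/2}S$. The matrix

$$(K+\eta I)^{-1/2}(RR^\top+\eta I)(K+\eta I)^{-1/2}$$

is a sum of $m$ independent positive semidefinite matrices, and has mean $I$. Since $K(K+\eta I)^{-1}\preceq P/\eta$, each summand has norm at most $u=2d/(\beta\eta m)$. For such a sum, the matrix Chernoff inequality (Tropp, 2012) gives $\Pr(\lambda_{\min}\le1/2)\le ne^{-1/(8u)}=\delta$. Let $\mathcal E$ be the complementary event.

Set $N=I+RR^\top/\gamma$ and $X=K^{1/2}N^{-1/2}$. As $\gamma\le\eta$, on $\mathcal E$ we have $N\succeq(K+\eta I)/(2\eta)$. Thus $XX^\top\preceq2\eta K(K+\eta I)^{-1}$, which is bounded by both $2\eta I$ and $2P$.

By the Woodbury identity,

$$E=K^{1/2}\big(H_\theta^{-1}+RR^\top/\gamma\big)^{-1}K^{1/2}.$$

Assumption 1 gives $\operatorname{Re}H_\theta^{-1}\succeq\kappa^{-3}I$. By (F1), $E=XX'X^\top$ with $\|X'\|\le\kappa^3$, which proves (1). Since $N\succeq I$, it also gives the stated forms of $E$ and $L$. Cauchy's estimate handles their derivatives.

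Finally, $\|E\|\le2\kappa^3\eta\le1/(2\kappa)$. Hence $\operatorname{Re}(\Sigma_\vartheta-tE)\succeq(K+I)/(2\kappa)$, and (F1) gives (2). □

In Appendices B and C we condition on $S\in\mathcal E$.

## B Gradient Estimation using Sketching

*Proof of Theorem 2 and Corollaries 1 and 2.*

**Step 1: Decomposing the error.** Define

$$Q=A^{-1}-\Sigma_\vartheta^{-1}=A^{-1}E\Sigma_\vartheta^{-1},\qquad Z=\tfrac12\operatorname{Tr}Q(yy^\top-\Sigma_0).$$

By (1) and (2), $\|W^{-1}QW^{-1}\|_F\le C\sqrt\Delta$ on $\Omega_0$. Cauchy's estimate gives the same bound for $\partial_jQ$ on $\Omega_1$. By (F2), $\mathbb E|Z|^2\le C\Delta$.

Since $B_j=-\partial_jA^{-1}$, Lemma 1 yields

$$g_j-\partial_j\mathcal L=\partial_jZ+(\hat b_j-b_j)+\tfrac12\operatorname{Tr}\big[(\partial_jQ)(\Sigma_0-\Sigma_\vartheta)\big]. \tag{3}$$

The last term has modulus at most $C\sqrt\Delta\,r(\vartheta)$.

**Step 2: The structure of $B_j$.** We claim that on $\Omega_1$,

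$$B_j=\alpha_jI+B_j',\qquad|\alpha_j|\le C,\qquad\|B_j'\|_F^2\le Cd .$$

For a kernel parameter, $B_j=W\mathsf OP^{1/2}\mathsf OP^{1/2}\mathsf OW$, because $WK^{1/2}=P^{1/2}$. So we may take $\alpha_j=0$.

For the noise parameter, $B_j=A^{-2}$, and

$$A^{-1}-v^{-1}W^2=v^{-1}A^{-1}(vK-L)W^2=W\mathsf OP^{1/2}\mathsf OP^{1/2}W .$$

Since $W^2=I-P$, this gives $\|A^{-1}-v^{-1}I\|_F\le C\sqrt d$. The claim follows with $\alpha_j=v^{-2}$.

**Step 3: The variance of the correction.** The estimate $\hat b_j$ is unbiased for $b_j$. Using $mp_i\ge\ell_i/\eta$ and (1),

$$\mathbb E|\hat b_j-b_j|^2\le\sum_i\frac{|(B_jE)_{ii}|^2}{mp_i}\le C\sum_i\frac{\ell_i^2+\eta\ell_i\|e_i^\top B_j'\|^2}{mp_i}\le C(\eta d+\eta^2d)\le C\Delta .$$

**Step 4: Combining the bounds.** By (F3),

$$\mathbb E\sup_{\Omega_2}\big(|Z|^2+\|\nabla Z\|^2+\|\hat b-b\|^2\big)\le C\Delta. \tag{4}$$

At $\vartheta_0$, the last term of (3) vanishes and Lemma 1 gives $\mathbb Eg=0$. This proves Theorem 2. Markov's inequality applied to (4) proves Corollary 2, in fact throughout $\Omega_2$.

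For a vector $u$, the quantity $u^\top(\mathcal I-\mathcal G)u$ is the squared $L^2$ distance from $u^\top\nabla\mathcal L$ to the span of the coordinates of $g$. It therefore lies in $[0,C\Delta\|u\|^2]$, which proves Corollary 1. □

## C Hyperparameter Estimation using Sketching

*Proof of Theorem 3.* Use the coordinates $x=(\theta-\theta_0,\sqrt{n/J}\,(v-v_0))$. The iteration in Algorithm 1 is invariant under this change, with $g$ transformed as a gradient. Put $\zeta=\sqrt{(1+\Delta)/J}$, which is small by hypothesis. We apply Markov's inequality a bounded number of times, with total failure probability at most $\delta$.

**Step 1: The exact likelihood.** Write $\mathcal L(\vartheta)-\mathcal L(\vartheta_0)=\Lambda+Y$, where $\Lambda$ is the mean and

$$Y=\tfrac12\operatorname{Tr}(\Sigma_\vartheta^{-1}-\Sigma_0^{-1})(yy^\top-\Sigma_0).$$

Differentiating along $\Sigma_t=\Sigma_0+t(\Sigma_\vartheta-\Sigma_0)$ gives

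$$\Lambda=\tfrac12\int_0^1t\operatorname{Tr}\big[(\Sigma_t^{-1}(\Sigma_\vartheta-\Sigma_0))^2\big]\,dt .$$

By (F1), $|\Lambda|\le Cr^2$ on $\Omega_0$. For real parameters, $\Sigma_t\preceq\kappa W^{-2}$ gives $\Lambda\ge cr^2\ge cJ\|x\|^2$.

By (F2) and Assumption 2, $\mathbb E|Y|^2\le Cr^2\le C(J+n|v-v_0|^2)$. Apply (F3) once to bound $Y(\cdot,v_0)$ and once to bound $\partial_vY$. On $\Theta\times\mathcal V$ this gives

$$|Y|\le C_\delta\big(\sqrt J+\sqrt n\,|v-v_0|\big)\le C_\delta\sqrt J\,(1+\|x\|).$$

**Step 2: The sketched likelihood.** We have $\mathcal L_S-\mathcal L=Z+M$, where, with $A_t=\Sigma_\vartheta-tE$,

$$M=\tfrac12\int_0^1\operatorname{Tr}\big[A_t^{-1}EA_t^{-1}(\Sigma_0-A_t)\big]\,dt .$$

Here $\Sigma_0-A_t=K^{1/2}\mathsf OK^{1/2}+(v_0-v)I$. Also $\|A_t^{-1}K^{1/2}\|_F^2\le Cd$ by (2). Therefore, on $\Omega_0$,

$$|M|\le Cd\|E\|+C|v-v_0|\sqrt n\,\|E\|_F\le C\big(\Delta+\sqrt{J\Delta}\,\|x\|\big).$$

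Together with (4) and Step 1, this shows that $\mathcal L$ and $\mathcal L_S$ each exceed their value at $\vartheta_0$ by at least

$$cJ\|x\|^2-C_\delta\zeta J(1+\|x\|).$$

Their global minimizers $\hat x$ and $\hat x_S$ thus have norm at most $C_\delta\sqrt\zeta$. In particular, both are stationary points.

**Step 3: Comparing derivatives.** Let $h=g-\nabla\mathcal L$. On the complex ball $\|x\|<1/(4\kappa)$ we have $r^2\le CJ$. By Steps 1 and 2, (F3), (3) and (4), the ball of half that radius satisfies

$$|\Lambda|\le CJ,\qquad|Y|\le C_\delta\sqrt J,\qquad|Z|+|M|+\|h\|\le C_\delta\sqrt{J\Delta}.$$

In addition, $\|h(0)\|\le C_\delta\sqrt\Delta$.

Let $\mathcal I_x=\nabla^2\Lambda(0)$ be the Fisher information in these coordinates. Its eigenvalues lie in $[cJ,CJ]$. By Cauchy's estimate, on a small real ball $\|x\|\le r_0$, each of $\nabla^2\mathcal L$, $\nabla^2\mathcal L_S$ and $\nabla g$ differs from $\mathcal I_x$ in norm by at most

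$$(C\|x\|+C_\delta\zeta)J. \tag{5}$$

Choose $r_0$, and then $c_\delta$, so that (5) is at most $\lambda_{\min}(\mathcal I_x)/10$ and both minimizers have norm at most $r_0/4$.

**Step 4: Contraction.** The map $x\mapsto x-\widehat H^{-1}g(x)$ has Lipschitz constant at most $2/9$ on this ball. Strong convexity gives

$$\|\hat x\|\le C\|\nabla Y(0)\|/J\le C_\delta/\sqrt J .$$

Since $\|\nabla h\|\le C_\delta\sqrt{J\Delta}$, we obtain $\|g(\hat x)\|=\|h(\hat x)\|\le C_\delta\sqrt\Delta$. Hence

$$\|x^{(t+1)}-\hat x\|\le\tfrac14\|x^{(t)}-\hat x\|+C_\delta\sqrt\Delta/J .$$

For small $\zeta$, the iterates stay in the ball by induction. Because $J\le d$, we have $\sqrt\Delta/J\ge m^{-1/2}$. So $\lceil\log m\rceil$ steps give $\|\tilde x-\hat x\|\le C_\delta\sqrt\Delta/J$, which is the first claim. The second follows from $\nabla\mathcal L(\hat x)=0$ and $\nabla^2\mathcal L\preceq CJI$.

**Step 5: Asymptotic normality.** For a unit vector $u$, the variable $u^\top\nabla\mathcal L(0)$ is a centered quadratic form in standard Gaussians. Its matrix has bounded operator norm and its variance has order $J$. Lyapunov's theorem therefore gives $\mathcal I_x^{-1/2}\nabla\mathcal L(0)\Rightarrow\mathcal N(0,I)$. By (5),

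$$\hat x=-\mathcal I_x^{-1}\nabla\mathcal L(0)+o_P(J^{-1/2}),$$

and Step 4 gives the same expansion for $\tilde x$. □

*Proof of Corollary 3.* Assumption 1 holds with $H_\theta=aI$. We have

$$r^2=\|(a-a_0)P+(v-v_0)(I-P)\|_F^2 .$$

Since $J\le d$, the hypothesis gives $d\le n/8$, so $\|I-P\|_F^2\ge3n/4$. The inner product of $P$ and $I-P$ lies in $[0,d]$, and $d\le\sqrt{nJ/8}\le\frac12\|P\|_F\|I-P\|_F$. Consequently

$$r^2\ge\tfrac12J(a-a_0)^2+\tfrac38n(v-v_0)^2 .$$

Finally, $r(a,v_0)^2=J|a-a_0|^2$. Thus Assumption 2 holds. □

*Proof of Proposition 4.* Work at $(a,v)=(1,1)$. The formula in Lemma 6 gives

$$L=K^{1/2}(I-N^{-1})K^{1/2},\qquad\partial_aL=K^{1/2}(I-N^{-2})K^{1/2}\succeq L .$$

Since $L\preceq K\preceq2I$, we get $B_a\succeq L/9$. Also $\|E\|\le2\eta=2\Delta/d\le\lambda/8$ when $c_\delta$ is small.

The matrix $N^{-1}$ dominates the projection onto $\ker R^\top$. So $E$ dominates the Schur complement of the sampled indices in $K$. Consider a block with $t$ distinct sampled indices, and let $z$ be the indicator of its other indices divided by $\sqrt b$. Its Schur complement is

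$$\frac\lambda b\Big(I+\frac{\mathbf 1\mathbf 1^\top}{t+1}\Big)\succeq\frac{\lambda}{t+1}zz^\top .$$

At least half the blocks have $t\le2m/k\le b/2$. For these blocks, $z^\top Lz\ge\lambda/4-\lambda/8$. The condition $\Delta\le c_\delta J$ implies $m\ge k$, so

$$b_a=\tfrac12\operatorname{Tr}(B_aE)\ge\frac12\cdot\frac k2\cdot\frac{\lambda k}{3m}\cdot\frac\lambda{72}\ge\frac{cd^2}m .$$

On the event of Theorem 3,

$$|\partial_a\mathcal L_S(0)+b_a|=|\partial_a(Y+Z)(0)|\le C_\delta\sqrt J .$$

Since $\nabla\mathcal L_S(\hat x_S)=0$ and $\|\nabla^2\mathcal L_S\|\le CJ$, the upper bound on $m$ gives $\|\hat x_S\|\ge cd^2/(mJ)$. For small $c_\delta$, this lower bound exceeds $2\|\hat x\|$. Strong convexity of $\mathcal L$ completes the proof. □

## D Lower Bound for Arbitrary Kernel Queries

*Proof of Theorem 5.*

**Step 1: The instance.** Put $\lambda=d/k\le1$ and $\tau^2=d/n$. Independently give each index $i$ a uniform label $h_i\in\{1,\dots,k\}$ and a uniform sign $\varepsilon_i$. Set

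$$K_{ii'}=\tau^2\varepsilon_i\varepsilon_{i'}\mathbf 1\{h_i=h_{i'}\},\qquad y_i=\tau\varepsilon_iw_{h_i}+\xi_i,$$

with independent $w_j\sim\mathcal N(0,a)$ and $\xi_i\sim\mathcal N(0,1)$. Then $y\mid K\sim\mathcal N(0,aK+I)$.

Let $G_j=\{i:h_i=j\}$. The nonzero eigenvalues of $K$ are the nonzero values $\tau^2|G_j|$, and they sum to $d$. By Chernoff's bound, all $k$ values lie in $[\lambda/2,2\lambda]$ with probability at least $1-2ke^{-n/(8k)}\ge1-n^{-2}$. The exact Fisher information is $\frac12\operatorname{Tr}[K^2(aK+I)^{-2}]$, so part 1 follows.

**Step 2: Few indices are exposed.** Diagonal entries are known, so consider only off-diagonal queries. After a nonzero answer, *expose* the labels and signs of both indices. Also expose any index that has appeared in at least $k/4$ queries. Let $\mathcal R$ be the final exposed set.

Condition on $y$, $w$ and the seed. The pairs $(h_i,\varepsilon_i)$ remain independent, and

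$$\Pr(h_i=j\mid y,w)\propto\cosh(\tau y_iw_j)\,e^{-\tau^2w_j^2/2}.$$

With probability at least $1-n^{-2}$, all $|y_i|$ and $|w_j|$ are at most $8\sqrt{\log n}$. Since $\tau^2\le c/\log^2n$, each of these conditional probabilities is then at most $2/k$.

Suppose the next query involves an unexposed index $i$. Condition further on the history and on all other labels and signs. The history constrains $h_i$ only by excluding the labels of its previous query partners, of which there are fewer than $k/4$. These labels have total probability at most $1/2$. The answer is therefore nonzero with probability at most $4/k$.

Nonzero answers thus expose at most $8q/k$ indices in expectation. The counting rule exposes at most another $8q/k$. Hence

$$\frac{\mathbb E|\mathcal R|}n\le\frac{16q}{nk}+n^{-2}. \tag{6}$$

**Step 3: Information adds over clusters.** Let $\mathcal T^+$ consist of $y$, the seed, *all* labels, and the exposed signs. It determines $\mathcal T$, so it has at least as much Fisher information.

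Only the law of $w$ depends on $a$. The score of $\mathcal T^+$ is therefore

$$\frac1{2a}\sum_j\mathbb E[u_j\mid\mathcal T^+],\qquad u_j=\frac{w_j^2}a-1 .$$

Given $y$, the labels and the seed, the next exposed index is determined by the signs already exposed. The likelihood of $w$ consequently factorizes. Write $z_i=\varepsilon_iy_i$ and $\mathcal R_j=\mathcal R\cap G_j$. Given $\mathcal T^+$, the $w_j$ are independent, with densities proportional to $\exp(-w^2/(2a)+\psi_j(w))$, where

$$\psi_j(w)=\tau w\sum_{i\in\mathcal R_j}z_i+\sum_{i\in G_j\setminus\mathcal R_j}\log\cosh(\tau wz_i)-\tfrac12|G_j|\tau^2w^2 .$$

For $j\ne j'$, conditional independence gives $\mathbb E\big[\mathbb E[u_j\mid\mathcal T^+]\,\mathbb E[u_{j'}\mid\mathcal T^+]\big]=\mathbb E[u_ju_{j'}]=0$. Thus

$$\mathcal I_{\mathcal T}(a)\le\sum_j\mathbb E\big(\mathbb E[u_j\mid\mathcal T^+]\big)^2. \tag{7}$$

**Step 4: Bounding one cluster.** Fix $j$ and write $w=w_j$. Split $\psi_j'(w)=U+V$, where $U=\tau\sum_{\mathcal R_j}z_i$ is known from $\mathcal T^+$. Integration by parts gives

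$$\mathbb E[w\mid\mathcal T^+]=a\,\mathbb E[U+V\mid\mathcal T^+],\qquad\mathbb E[u_j\mid\mathcal T^+]=\mathbb E[w(U+V)\mid\mathcal T^+].$$

Substituting the first identity into the second,

$$\mathbb E[u_j\mid\mathcal T^+]=\mathbb E\big[aU^2+(aU+w)V\mid\mathcal T^+\big].$$

So the $j$th term of (7) is at most $C\,\mathbb E[U^4+V^4+w^2V^2]$.

Define

$$F=\tau^2\sum_{\mathcal R_j}z_i^2,\qquad\Xi=\tau^2\Big|\sum_{G_j}(z_i^2-1)\Big|+\tau^4w^2\sum_{G_j}z_i^4 .$$

The inequality $|\tanh t-t|\le|t|^3$ gives $|V|\le|w|(F+\Xi)$.

Given $w$ and the labels, the $z_i$ in $G_j$ are independent $\mathcal N(\tau w,1)$ variables. The size $|G_j|$ is binomial with mean $n/k\ge1$. For each fixed $p$, it follows that

$$\|\Xi\|_{L^p}\le C_p\Big(\tau^2\sqrt{n/k}+\tau^4n/k\Big)\le C_p\lambda\sqrt{k/n}.$$

To bound $U$, condition on $y$, all $w_j$, the labels and the seed. The signs are then independent, and $z_i$ has conditional mean $y_i\tanh(\tau wy_i)$. Summed in order of exposure, $U$ is a martingale with squared increments totalling at most $4F$, plus a drift of modulus at most $|w|F$. Burkholder's inequality bounds the fourth moment of a martingale by a constant times the second moment of its sum of squared increments. Hence

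$$\mathbb EU^4\le C\,\mathbb E[F^2+w^4F^4].$$

Now put

$$f_j=\frac{k|\mathcal R_j|}n,\qquad Y_j=1+w^2+\frac kn\sum_{G_j}(1+z_i^4).$$

Every fixed moment of $Y_j$ is bounded, and $f_j\le Y_j$. By Cauchy–Schwarz, $F^2\le\lambda^2f_jY_j$, so also $F\le Y_j$. Combining these estimates, the $j$th term of (7) is at most

$$C\lambda^2\Big(\mathbb E[f_jY_j^5]+\frac kn\Big)\le C\lambda^2\Big(\sqrt{\mathbb Ef_j}\sqrt{\mathbb EY_j^{11}}+\frac kn\Big)\le C\lambda^2\Big(\sqrt{\mathbb Ef_j}+\frac kn\Big).$$

**Step 5: Combining the bounds.** We have $\sum_j\sqrt{\mathbb Ef_j}\le k\sqrt{\mathbb E|\mathcal R|/n}$ and $k\lambda^2=J$. Equations (6) and (7) now give part 2. □

*Proof of Corollary 4.* For (i), take $k=\lceil C_0m\rceil$ with $C_0$ large, and then take the constant in the bound on $m$ small. By Theorem 5, $\mathcal I_{\mathcal T}$ is at most half of the expected exact information $\mathbb E_K\mathcal I\ge cd^2/k$. The score of $\mathcal T$ is $-\mathbb E[\partial_a\mathcal L\mid\mathcal T]$. Every function $g$ of $\mathcal T$ therefore satisfies

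$$\mathbb E(g-\partial_a\mathcal L)^2\ge\mathbb E_K\mathcal I-\mathcal I_{\mathcal T}\ge cd^2/m .$$

Some $K$ in the support attains at least this average, and its effective dimension is at most $\operatorname{Tr}K=d$.

For (ii), integrating the score shows that the transcript laws at $a$ and $a'$ are within total variation distance $\frac12|a-a'|\sup\sqrt{\mathcal I_{\mathcal T}}$. Here $\sup\mathcal I_{\mathcal T}=o(J)$, so the distance tends to zero when $|a-a'|=3M/\sqrt J$. The intervals of radius $M/\sqrt J$ about these two values are disjoint. The estimator must therefore miss under one of them with probability at least $\frac12-o(1)$. □
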